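\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lb}{\underline{L}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Feedforward and Recurrent Neural Networks \\ A Newton Step Is as Hard as the Whole Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Newton step has $n$ entries, the answer to a definiteness test is one bit, and the Hessian has $n^{2}$ entries. We show that in algebraic complexity the first two cost essentially as much as the third. For every network architecture, an algorithm of cost $s$ for either task on weighted mini-batches can be converted into programs that approximate all entries of the Hessian arbitrarily well. Their length is $O(ds)$ plus a term independent of the batch size. Here $d$ is the degree of the Hessian, which is linear in the depth for ReLU networks; for smooth activations we obtain its Taylor polynomial of order $d$. The algorithm may branch and call functions such as $\exp$ and $\tanh$. The proof applies backward propagation to the algorithm itself. As consequences, the layerwise Hessian recursion for feedforward networks is optimal, and a Newton step for recurrent networks at the price of $n^{1-\delta}$ gradients would refute an algebraic form of the $k$-Cycle hypothesis.
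\end{abstract}

\section{Introduction}

Neural networks can be trained because first derivatives are cheap. Backward propagation \cite{Rumelhart1986} returns the whole gradient at a constant multiple of the cost of the loss, and the same is true for every computational graph \cite{Baur1983,Griewank2008}. The product of the Hessian with a vector is equally cheap \cite{Pearlmutter1994}. No such principle is known for the product of the inverse Hessian with a vector, which is what Newton's method needs.

A feedforward network (FNN) and a recurrent network (RNN) with levels $j=1,...,l$ are defined by
\begin{equation}
z^{(j)} = f(W^{(j)}z^{(j-1)}+b^{(j)}) \quad\text{and}\quad
z^{(j,t)} = f(W^{(j)}z^{(j-1,t)}+U^{(j)}z^{(j,t-1)}+b^{(j)}).
\end{equation}
Level $0$ is the input, the time steps are $t=1,...,\tau$, the initial states are zero, and $f$ acts component-wise. We collect the trained parameters in $\theta\in\R^{n}$ and write $\ell(\theta,\xi)$ for the loss on a sample $\xi$. For these two types of networks it is half the squared output error. On a mini-batch of size $r$ we minimize
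\begin{equation}
\mathcal{E}(\theta)=\sum_{a=1}^{r} w_{a}\,\ell(\theta,\xi_{a})+\frac{\lambda}{2}\|\theta\|^{2}+p^{T}\theta ,
\label{loss}
\end{equation}
where $w_{a}$ are sample weights and the last two terms are weight decay towards a reference point. Let $g$ and $H$ be the gradient and the Hessian of $\mathcal{E}$. A second order method asks whether $H$ is positive definite, and if so, it asks for the \textit{Newton step} $-H^{-1}g$.

Both questions can be answered by forming $H$, which takes $n$ gradient-like passes. Conjugate gradients need as many passes to be exact, so in practice the iteration is truncated \cite{Martens2010} or $H$ is replaced by a Kronecker approximation \cite{Martens2015}. Naumov \cite{Naumov2017} expressed the layer Hessians of FNNs and RNNs through Kronecker products, related their definiteness to smaller matrices, and proposed to build optimization algorithms on this structure. There are indeed exact methods that eliminate variables along the computational graph and never form the matrix \cite{Griewank1990,Rahimi2026}, but their cost grows superlinearly with the number of activations in a level, and hence with the batch size. This leaves a basic question. Is there an architecture whose structure makes the Newton step on a large batch, or at least the definiteness test, much cheaper than the Hessian?

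The known lower bounds do not answer it. Those of \cite{Braverman2020,Derezinski2026} concern algorithms that see the matrix only through products with vectors, and therefore cannot use its structure. Reductions from matrix multiplication \cite{Martens2012,Maene2025} and from rank \cite{Bafna2021} concern particular instances. Verifying a Newton step takes a single Hessian-vector product, so any hardness has to come from finding it.

The closest earlier results are in algebraic complexity. B\"urgisser \cite{Burgisser2004} showed that an algorithm which tests the value of one polynomial yields programs that approximate this polynomial, with an overhead polynomial in its degree; see also \cite{Lickteig1990}. Andrews \cite{Andrews2022}, building on \cite{AndrewsForbes2022}, showed that every nonzero polynomial in a determinantal ideal is as hard as matrix multiplication. His argument uses the symmetries of a generic matrix, which the Hessian of a network does not have.

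\section{Contributions}

We answer the question in the negative, for all architectures at once. Let $s$ be the cost of an algorithm for the Newton step of \eqref{loss}, or for the definiteness test, on $r+n(n+1)/2$ samples. We prove that
\begin{equation}
\Lb\Big(\text{all entries of } \sum_{a=1}^{r}w_{a}\nabla^{2}\ell(\theta,\xi_{a})\Big) \le O(ds)+(\text{a term independent of } r).
\label{main}
\end{equation}
Here $\Lb$ is the length of programs that approximate the entries arbitrarily well, which is a form of border complexity. For ReLU networks \eqref{main} holds on each activation pattern, with $d=O(l)$ for FNNs and $d=O(l+\tau)$ for RNNs. For smooth activations it holds for the Taylor polynomial of order $d$. The precise statement is Theorem 2. It follows from Theorem 1, which applies to any implicitly given symmetric matrix. Conversely, once $H$ and $g$ are known, both questions take $O(n^{3})$ further operations.

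Then, we derive two concrete bounds. For FNNs of depth $l$ and width $w$, a definiteness test or Newton step for the first level requires
\begin{equation}
\Omega(l\,w^{\omega})
\end{equation}
operations on a single sample, where $\omega$ is the exponent of matrix multiplication. This matches the recursion in \cite{Naumov2017} up to a factor $w^{o(1)}$. For sparse RNNs, a Newton step at the price of $n^{1-\delta}$ gradients would give subquadratic border circuits for counting weighted cycles of every fixed length. Unless these exist, the $n$ passes of conjugate gradients are essentially optimal, even for algorithms that know the whole network.

The idea of the proof is as follows. The matrices $X$ with $X+H\succ0$ form a cone whose apex is $-H$. A correct algorithm cannot run smoothly across the boundary of this cone, so the numbers that it tests or inverts combine into a barrier function. The central path of this barrier ends at the apex. Backward propagation evaluates all $n(n+1)/2$ equations of the path at the cost of one run, and $d$ such evaluations give the path to order $d$ in the data. Central paths are classical \cite{Fiacco1968} and were studied with o-minimal tools in \cite{Grana2002}. The idea of perturbing a degenerate equation and expanding its solution is from \cite{Burgisser2004}, where there is one unknown. What is new here is that one run yields all the entries.

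Our results concern deterministic algorithms with exact real arithmetic and a bounded number of steps. They do not restrict iterations whose length grows with the condition number or the accuracy. The programs we construct contain real constants, and serve to prove lower bounds rather than as numerical methods.

\section{General Computational Graph}

\subsection{Algorithms and Their Cost}

A \textit{primitive} is a function $\R\to\R$ that is analytic outside a finite set of exceptional points. We require the primitives to be definable in one o-minimal structure containing the real field and $\exp$. By Wilkie's theorem \cite{Wilkie1996}, this allows $1/u$, $\sqrt{u}$, $\exp$, $\log$, $\tanh$, softplus and ReLU, extended by zero where undefined. Definable sets and functions are closed under first order constructions, including closures, limits and derivatives. We use the following standard facts \cite{Dries1998}.

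\begin{itemize}
\item[(O1)] A definable set has finitely many connected components, and they are definable. If it has empty interior, then it is nowhere dense and has measure zero. In that case its fibers under a coordinate projection have empty interior, except over a definable set with empty interior.
\item[(O2)] A definable function of one variable has one-sided limits in $[-\infty,\infty]$.
\item[(O3)] A definable family of nonempty sets has a definable choice function.
\item[(O4)] Let $B$ be an open ball, and let a definable subset of $B\times(0,\mu_{0})$ and a definable map on $B\times(0,\mu_{0})$ be given. Then there are a ball $B'\subset B$ and $\mu_{1}>0$ such that $B'\times(0,\mu_{1})$ lies inside or outside the subset, and the map is continuous on it.
\end{itemize}
The last fact is cell decomposition, applied to the lowest band over an open cell.

An \textit{algorithm} is a finite tree. A node either applies $+$, $-$, $\times$ or a primitive to inputs, real constants and earlier results, or it branches on the sign of such a number. A leaf returns some of these numbers, or the answer yes or no. The \textit{cost} $s$ is the depth of the tree. The \textit{nonscalar cost} $s^{*}$ is the depth when additions, subtractions and multiplications by constants are not counted.

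A \textit{program} is an algorithm without branching, which may also use the first derivatives of the primitives. It is \textit{regular} on a set if it meets no exceptional point on inputs from that set. For a polynomial map $F$ we write $\Lb(F)\le c$ if, for every closed ball, every $\nu$ and every $\delta>0$, some program of cost at most $c$ is regular on the ball and is within $\delta$ of $F$ in the $C^{\nu}$ norm there. We define $\Lb^{*}$ in the same way from the nonscalar cost. Bounds on $\Lb$ and $\Lb^{*}$ pass to coefficient-wise limits of polynomials of bounded degree. The following standard argument relates them to ordinary border complexity \cite{Burgisser1997}.

\begin{Lemma}
A polynomial map $F$ of degree at most $d$ is a coefficient-wise limit of maps computed with $+,-,\times$ at cost $O(d^{3}\Lb(F))$. The same holds for the nonscalar cost and $\Lb^{*}$. If $F$ is a trilinear form, then its border rank is $O(\Lb^{*}(F))$.
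\end{Lemma}

\begin{proof}
Take an approximating program and replace each number by the homogeneous terms of degree at most $d$ of its Taylor series at the origin. A product then takes $O(d^{2})$ operations. A primitive is replaced by its Taylor polynomial, which takes $d$ products. The resulting outputs converge to $F$, because the approximation holds in $C^{d}$.

For a trilinear form, compute the partial derivatives of the approximating cubic in the third group of variables. By \cite{Baur1983} this takes $R=O(\Lb^{*}(F))$ nonscalar multiplications. The quadratic parts of all numbers in this computation lie in the span of $R$ products of two linear forms. Keeping the terms that are bilinear in the first two groups shows that the trilinear part of the cubic has rank at most $2R$.
\end{proof}

\subsection{Backward Propagation (Through the Algorithm)}

We first attach a barrier function to each smooth piece of an arbitrary algorithm.

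\begin{Lemma}
For every algorithm there are finitely many open connected definable sets, called regions, whose union is dense in the input space and which have the following properties.
\begin{itemize}
\item[(i)] On a region $\Omega$ the algorithm follows one path, and agrees with a program of no greater cost that is regular on $\Omega$.
\item[(ii)] There is a definable analytic function $\Phi:\Omega\to(0,1]$ that tends to $0$ at every boundary point of $\Omega$.
\item[(iii)] A program that is regular on $\Omega$ computes $\nabla\log\Phi$ at cost $O(s)$ and nonscalar cost $O(s^{*})$.
\end{itemize}
\end{Lemma}

\begin{proof}
We descend the tree, starting with the whole space and $\Phi=1$. At each stage all numbers computed so far are analytic on the current region $\Omega$. The operations $+,-,\times$ change nothing.

Suppose that the next node tests the sign of $u$. If $u$ vanishes identically on $\Omega$, we follow the zero branch. Otherwise $\{u\neq0\}$ is dense in $\Omega$. Its finitely many components become the new regions, and we multiply $\Phi$ by $u^{2}/(1+u^{2})$. A boundary point of a new region either lies on the boundary of $\Omega$, or lies in $\Omega$ and has $u=0$. In both cases the new $\Phi$ tends to zero there.

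Suppose that the next node applies a primitive to $u$. If $u$ is identically equal to an exceptional point, we replace the result by a constant. Otherwise we pass to the components of the set where $u$ is not exceptional. On each of them $u$ stays in one interval between exceptional points. We multiply $\Phi$ by $(u-\alpha)^{2}/(1+(u-\alpha)^{2})$ for each finite endpoint $\alpha$ of that interval, and argue as before.

Each of these nodes adds $O(1)$ operations to the computation of $\Phi$. Backward propagation \cite{Baur1983,Griewank2008}, started from the value $1/\Phi$, gives (iii).
\end{proof}

The next lemma expands an implicit function with one evaluation of its equation per order.

\begin{Lemma}
Let $\Psi(x,y)\in\R^{m}$, with $x\in\R^{m}$, be computed at cost $s$ and nonscalar cost $s^{*}$ by a program that is regular near $(x_{0},y_{0})$. Suppose that $J=\partial_{x}\Psi(x_{0},y_{0})$ is invertible. Let $x(y)$ be the solution of $\Psi(x,y)=\Psi(x_{0},y_{0})$ near this point, and let $x(y_{0}+h)=x_{0}+\sum_{j\ge1}a_{j}(h)$, with $a_{j}$ homogeneous of degree $j$. Then
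\begin{equation}
\Lb(a_{1},...,a_{d})=O(ds+dm^{2}+d^{2}m),\qquad \Lb^{*}(a_{1},...,a_{d})=O(ds^{*}).
\label{costs}
\end{equation}
The term $dm^{2}$ accounts for $d$ products of a constant $m\times m$ matrix with a vector.
\end{Lemma}

\begin{proof}
Let $h$ range over a closed ball and consider
\begin{equation}
R_{j,\varepsilon}(h)=-\varepsilon^{-j}J^{-1}\Big[\Psi\Big(x_{0}+\sum_{i<j}\varepsilon^{i}a_{i}(h),\;y_{0}+\varepsilon h\Big)-\Psi(x_{0},y_{0})\Big].
\label{step}
\end{equation}
The first argument of $\Psi$ is $x(y_{0}+\varepsilon h)-\varepsilon^{j}a_{j}(h)+O(\varepsilon^{j+1})$. Therefore, the bracket equals $-\varepsilon^{j}Ja_{j}(h)+O(\varepsilon^{j+1})$. It is analytic in $(\varepsilon,h)$ for small $\varepsilon$, so $R_{j,\varepsilon}\to a_{j}$ in every $C^{\nu}$ norm as $\varepsilon\to0$.

We now use induction on $j$. First fix $\varepsilon$ so that $R_{j,\varepsilon}$ is close to $a_{j}$. Then substitute into \eqref{step} approximations of $a_{1},...,a_{j-1}$ that are accurate enough for this $\varepsilon$. The new step needs one evaluation of $\Psi$, one product with $J^{-1}$, $O(jm)$ linear operations for the first argument, and two linear operations for each coordinate of $y$ that the program reads.
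\end{proof}

Finally, we need to know that derivatives converge along a definable path of functions.

\begin{Lemma}
Let $F(y,\mu)$ be definable on $B\times(0,\mu_{0})$ and smooth in $y$. Suppose that it converges pointwise to a smooth function $F_{0}(y)$ as $\mu\to0$. Then for every $d$ there is a dense open subset of $B$ on which all $y$-derivatives of order at most $d$ converge pointwise to those of $F_{0}$.
\end{Lemma}

\begin{proof}
By induction it is enough to treat one derivative $\partial_{i}$. By (O2), the limit $\Lambda(y)=\lim_{\mu\to0}\partial_{i}F(y,\mu)$ exists in $[-\infty,\infty]$. Suppose that the definable set $\{\Lambda>\partial_{i}F_{0}\}$ has nonempty interior. For some rational $\alpha<\beta$, the set $\{\partial_{i}F_{0}<\alpha,\ \Lambda>\beta\}$ then has positive measure, and so it contains a ball. By (O4), we have $\partial_{i}F>\beta$ on a smaller ball for all small $\mu$. Along a segment of length $\sigma$ in direction $i$ in that ball, $F(\cdot,\mu)$ increases by at least $\beta\sigma$, while $F_{0}$ increases by at most $\alpha\sigma$. This contradicts pointwise convergence. The set $\{\Lambda<\partial_{i}F_{0}\}$ is treated in the same way, and (O1) completes the proof.
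\end{proof}

\subsection{Hessian and Newton Step}

Let $y$ range over an open set $D$. Let $E_{1}(y),...,E_{m}(y)$ be symmetric $n\times n$ matrices that are definable and continuous in $y$. We assume that for each $y$ they are linearly independent and that their span contains a positive definite matrix. Let $q:D\to\R^{m}$ be definable and smooth, and put
\begin{equation}
H=\sum_{i=1}^{m}\big(x_{i}+q_{i}(y)\big)E_{i}(y),\qquad g=\gamma(x,y)+p,
\label{family}
\end{equation}
where $\gamma$ is continuous, and polynomial in $x$. An algorithm receives $(x,y,p)\in\R^{m}\times D\times\R^{n}$. It is not given $q(y)$, which is the expensive part of the matrix. We consider three tasks.

\begin{itemize}
\item[(S)] \textit{Sign.} Decide whether $H\succ0$.
\item[(I)] \textit{Inexact step.} Whenever $H\succ0$, return $\Delta$ that achieves a fixed fraction $\eta>0$ of the Newton decrease,
\begin{equation}
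-g^{T}\Delta-\tfrac12\Delta^{T}H\Delta\ \ge\ \tfrac{\eta}{2}\,g^{T}H^{-1}g .
\label{decrease}
\end{equation}
\item[(E)] \textit{Exact step on an open set.} Return a solution of $H\Delta=-g$ for all $y,p$ and all $x$ in some nonempty open set. In this task the only primitive that may be applied to numbers computed from $x$ is $1/u$.
\end{itemize}
Task (I) includes the exact step, and $\eta$ may be arbitrarily small. In task (E) the algorithm only needs to work on well conditioned matrices.

\begin{Theorem}
Suppose that an algorithm of cost $s$ and nonscalar cost $s^{*}$ performs (S), (I) or (E) for the family \eqref{family}. Let $y_{0}\in D$, and let $q_{[j]}$ be the homogeneous term of degree $j$ in the Taylor expansion of $q$ at $y_{0}$. Then for every $d\ge1$
\begin{equation}
\Lb(q_{[1]},...,q_{[d]})=O(ds+dm^{2}+d^{2}m),\qquad \Lb^{*}(q_{[1]},...,q_{[d]})=O(ds^{*}).
\label{thm1}
\end{equation}
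The constants are absolute, and the term $dm^{2}$ has the same meaning as in Lemma 3.
\end{Theorem}

\begin{proof}
Write $\hat y=(y,p)$. The Taylor terms depend continuously on $y_{0}$. Therefore, it is enough to find one point at which \eqref{thm1} holds in each ball $B\subset D\times\R^{n}$. We will shrink $B$ several times.

\textit{Step 1: reduction of (E) to (I).} Choose a product of balls $V\times B$ that lies in one region and on which the algorithm is correct, and take the program of that region. For fixed $\hat y\in B$, all its numbers are rational functions of $x$, and those that it inverts do not vanish on $V$. The identity $H\Delta=-g$ thus extends from $V$ to all $x$ outside a proper algebraic set. Hence the program performs (I) on a dense subset of $\R^{m}\times B$. From now on we only assume that (S) or (I) is performed on such a dense subset.

\textit{Step 2: regions do not cross the boundary of the cone.} Let $K\subset\R^{m}\times B$ be the set where $H\succ0$. We claim that no region $\Omega$ contains a point $(x,\hat y)\in\R^{m}\times B$ at which $H$ is positive semidefinite and singular. Suppose that one does. Choose a null vector $u\neq0$ of $H$, and choose $v$ with $\sum_{i}v_{i}E_{i}(y)\succ0$. At $x+\sigma v$ the matrix is positive definite for $\sigma>0$, and it has a negative eigenvalue for $\sigma<0$.

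In task (S), the region then contains open sets with both correct answers, while the answer of the algorithm is constant on it. In task (I), inequality \eqref{decrease} holds on all of $\Omega\cap K$ by continuity. After a small change of $p$ we have $u^{T}g\neq0$. As $\sigma$ decreases to $0$, the left side of \eqref{decrease} stays bounded, because $\Delta$ is continuous on $\Omega$. However, by the Cauchy-Schwarz inequality
\begin{equation}
g^{T}H^{-1}g\ \ge\ \frac{(u^{T}g)^{2}}{u^{T}Hu}\ \longrightarrow\ \infty .
\end{equation}
Both cases are contradictory, which proves the claim.

\textit{Step 3: one region reaches the apex.} The fiber $K_{\hat y}$ is a nonempty open cone with apex $-q(y)$. By (O1), for almost every $\hat y$ the fibers of the regions cover a dense subset of it. There are finitely many regions, so for one of them the set
\begin{equation}
O_{\hat y}=\{x:(x,\hat y)\in\Omega\cap K\}
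\end{equation}
has $-q(y)$ in its closure. For each region, the set of $\hat y$ with this property is definable. One of these sets has positive measure, so after shrinking $B$ the same region $\Omega$ works for all $\hat y\in B$. Let $\Phi$ be its barrier from Lemma 2. By Step 2, every boundary point of $O_{\hat y}$ gives a boundary point of $\Omega$, and so $\Phi$ tends to zero there.

\textit{Step 4: the central path.} For fixed $y$, the linear function $v\mapsto\tr\sum_{i}v_{i}E_{i}(y)$ is positive on all $v\neq0$ with $\sum_{i}v_{i}E_{i}(y)\succeq0$, since the $E_{i}(y)$ are independent. By compactness of the unit sphere, after shrinking $B$ there are $\kappa>0$ and an open set $\mathcal{C}\subset\R^{m}$ such that
\begin{equation}
c^{T}(x+q(y))\ge\kappa\|x+q(y)\|\qquad\text{for all } c\in\mathcal{C},\ (x,\hat y)\in K .
\end{equation}
For $c\in\mathcal{C}$ and $\mu>0$ consider the function
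\begin{equation}
x\ \mapsto\ \mu\log\Phi(x,\hat y)-c^{T}(x+q(y))\qquad\text{on } O_{\hat y}.
\end{equation}
It tends to $-\infty$ at the boundary and at infinity, so it attains a maximum. Every maximizer $x_{\mu}$ satisfies
\begin{equation}
\Psi(x_{\mu},\hat y)=c/\mu,\qquad\text{where }\Psi=\nabla_{x}\log\Phi .
\label{path}
\end{equation}
Comparing it with any $x'\in O_{\hat y}$ and using $\Phi\le1$, we obtain
\begin{equation}
\kappa\|x_{\mu}+q(y)\|\ \le\ c^{T}(x'+q(y))-\mu\log\Phi(x',\hat y).
\end{equation}
Let first $\mu\to0$ and then $x'\to-q(y)$. This shows that $x_{\mu}\to-q(y)$ for every $\hat y\in B$.

\textit{Step 5: the path is nondegenerate.} Consider the definable set of triples $(c,\hat y,\mu)$ for which $c/\mu$ is a critical value of $\Psi(\cdot,\hat y)$. By Sard's theorem, it has measure zero in $c$ for each $(\hat y,\mu)$. By Fubini's theorem, we can fix $c\in\mathcal{C}$ for which it has measure zero in $(\hat y,\mu)$. Choose the maximizer $x_{\mu}(\hat y)$ definably by (O3). By (O4), after shrinking $B$ there is $\mu_{1}>0$ such that on $B\times(0,\mu_{1})$ this choice is continuous and $\partial_{x}\Psi(x_{\mu}(\hat y),\hat y)$ is invertible. The implicit function theorem shows that $x_{\mu}$ is analytic in $\hat y$.

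\textit{Step 6: passing to the limit.} By Lemma 4, there is a point of $B$ at which the Taylor terms of $x_{\mu}$ of degree at most $d$ converge to those of $-q$. For each $\mu$, equation \eqref{path} together with Lemmas 2 and 3 gives the bounds \eqref{costs} for these terms. The bounds do not depend on $\mu$, so they hold for the limit.
\end{proof}

If $q$ is a polynomial of degree $d$, then adding its Taylor terms gives $q$ itself. The simplest case of the theorem is the one where the $E_{i}$ are the standard basis of the symmetric matrices, so that $q$ lists the entries of a matrix.

\begin{Corollary}
Let $F(\theta,\xi)$ be smooth and definable. Suppose that an algorithm of cost $s$ receives $\theta,\xi,p$ and a symmetric matrix $X$, and performs (S), (I) or (E) for the loss $F+\frac12\theta^{T}X\theta+p^{T}\theta$, with $X$ in the role of $x$. Then every Taylor polynomial of order $d$ of $\nabla^{2}_{\theta}F$ has $\Lb=O(ds+dn^{4}+d^{2}n^{2})$ and $\Lb^{*}=O(ds)$.
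\end{Corollary}

On a mini-batch the matrix $X$ is not needed, because other samples can play its role. Let $\ell(\theta,\xi)$ be any function computed by an algorithm of cost $c_{\ell}$, and let $\mathcal{U}$ be the union of the regions of that algorithm. Samples are understood to satisfy $(\theta,\xi_{a})\in\mathcal{U}$, so that $\ell$ is analytic near them. Put
\begin{equation}
H_{r}=\sum_{a=1}^{r}w_{a}\nabla^{2}_{\theta}\ell(\theta,\xi_{a}),\qquad M=n(n+1)/2 .
\end{equation}

\begin{Theorem}
Suppose that an algorithm of cost $s$ receives $\theta,\lambda,p$ and $r+M$ weighted samples, and does one of the following for the loss \eqref{loss}.
\begin{itemize}
\item[(a)] It performs (S) or (I) for all real $\lambda$ and $w_{a}$.
\item[(b)] It returns the exact Newton step whenever $\lambda>0$, $w_{a}\ge0$ and $H\succ0$, and it applies no primitive other than $1/u$ to numbers computed from $\lambda$ and the $w_{a}$.
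\end{itemize}
Then at every point with positive weights, the Taylor polynomial of order $d$ of $H_{r}$ in all the variables $(\theta,\xi_{a},w_{a})$ has
\begin{equation}
\Lb=O\big(ds+d^{3}n^{3}(c_{\ell}+n)\big).
\end{equation}
\end{Theorem}

\begin{proof}
Let $\mathcal{S}(\theta)$ be the span of $I$ and all matrices $\nabla^{2}_{\theta}\ell(\theta,\xi)$ with $(\theta,\xi)\in\mathcal{U}$. Its dimension is lower semicontinuous and at most $M$, so it is locally constant on a dense open set. By continuity of the Taylor polynomial, we may assume that the base point lies in this set. Let $m$ be the dimension there. Choose fixed samples $\xi'_{2},...,\xi'_{m}$ such that
\begin{equation}
E_{1}=I,\qquad E_{i}(\theta)=\nabla^{2}_{\theta}\ell(\theta,\xi'_{i}),\quad i=2,...,m,
\end{equation}
is a basis of $\mathcal{S}(\theta)$ at the base point, and hence near it.

Let $y=(\theta,\xi_{1},...,\xi_{r},w_{1},...,w_{r})$ range over a small ball $D$ about the base point. Then $H_{r}=\sum_{i}q_{i}(y)E_{i}(\theta)$, where $q$ is smooth and definable by Cramer's rule. Run the algorithm with $\lambda=x_{1}$ on the $r$ given samples and on the samples $\xi'_{i}$ with weights $x_{i}$. Fill the remaining places with copies of $\xi_{1}$ of weight zero. The Hessian and gradient now have the form \eqref{family}. In case (a) the algorithm performs (S) or (I). In case (b) it performs (E), on the open set where $x_{1}$ is large and $0<x_{i}<1$ for $i\ge2$.

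Theorem 1 gives the Taylor terms of $q$. Each $E_{i}$ is computed in $O(n(c_{\ell}+n))$ operations by $n$ Hessian-vector products. By the construction in Lemma 1, its Taylor terms cost $O(d^{3}n(c_{\ell}+n))$ operations $+,-,\times$. Multiplying the two expansions costs $O(d^{2}mn^{2})$. Since $m\le n^{2}$, the bound follows.
\end{proof}

The second term does not depend on the batch size. When $c_{\ell}\ge n$ and $r\ge d^{3}n^{3}$, it is within a constant factor of the cost of one forward pass over the batch. The extra samples explain why there is no conflict with the fast methods of \cite{Griewank1990,Rahimi2026} for narrow graphs. On a single sample the Hessians need not fill a linear space, so the apex may not be accessible.

\section{Feedforward Neural Network (FNN)}

\subsection{Mini-Batch}

For a ReLU network, an \textit{activation pattern} fixes a nonzero sign for the input of every neuron on every sample. On the open set where a pattern occurs, the network output is a polynomial of degree at most $l+1$ in the parameters and data. Therefore, $H_{r}$ is a polynomial of degree at most $2l+1$ and coincides with its Taylor polynomial of that order. If all weights and biases are trained, then $c_{\ell}=O(n)$.

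\begin{Corollary}
Let a ReLU FNN with $l$ levels and $n$ parameters have an algorithm of cost $s$ as in Theorem 2. Then on every activation pattern the full Hessian, including the blocks between different levels, satisfies $\Lb(H_{r})=O(ls+l^{3}n^{4})$.
\end{Corollary}

\subsection{Single Sample}

For one sample, the Hessian of a level is determined by a matrix $A^{(j)}$ whose order is the width of that level. It is propagated backward by a recursion of the form
\begin{equation}
A^{(j-1)}=\big(W^{(j)^{T}}A^{(j)}W^{(j)}\big)\circ F^{(j-1)}+D^{(j-1)},
\label{recursion}
\end{equation}
where $\circ$ is the component-wise product, $F^{(j-1)}$ has rank one and $D^{(j-1)}$ is diagonal \cite{Naumov2017}. For width at most $w$, this recursion followed by block elimination settles (S) and (I) in $O(lw^{\omega+\varepsilon})$ operations, for every $\varepsilon>0$. We show that a matrix product per level cannot be avoided, even to obtain one bit. No sample weights or regularization are involved.

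\begin{Theorem}
For $l\ge5$ and $w\ge24$ there is a $\tanh$ FNN architecture with $l$ levels, scalar input and width at most $w$ that has the following property. Every algorithm that receives the weights, the biases and one sample, and performs (S) or (I) for the Hessian and gradient of $\ell$ with respect to $W^{(1)}$, has nonscalar cost $\Omega(lw^{\omega})$.
\end{Theorem}

\begin{proof}
Let $\rho=\lfloor w/12\rfloor$, $n=4\rho$ and $L=\lfloor(l-2)/3\rfloor$. For $j=1,...,L$ take variable $\rho\times\rho$ matrices $A_{j},B_{j},C_{j}$, and let $y$ be the list of their entries. View $n\times n$ matrices as $4\times4$ block matrices. Let $P_{3j-2},P_{3j-1},P_{3j}$ be the identity with $A_{j},B_{j},C_{j}$ added in blocks $(1,2),(2,3),(3,4)$, respectively. The product $P=P_{1}\cdots P_{3L}$ is block upper triangular and has degree three in $y$. Its block $(1,4)$ is
\begin{equation}
\sum_{i\le j\le k}A_{i}B_{j}C_{k}=\sum_{j=1}^{L}\bar A_{j}B_{j}\bar C_{j},\qquad \bar A_{j}=\sum_{i\le j}A_{i},\quad \bar C_{j}=\sum_{k\ge j}C_{k}.
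\label{block}
\end{equation}

Let the input be $1$, let $\theta=W^{(1)}\in\R^{n}$, and set all hidden biases to zero. We expand at $\theta=0$. The other hidden levels have $2n$ neurons. Half of them copy the signal, and the other half apply $P_{3L},...,P_{1}$, followed by identities if levels remain. Since $\tanh u=u+O(u^{3})$, the last hidden level outputs $(\theta,P\theta)+O(\|\theta\|^{3})$.

Let $X$ be symmetric, let $v=(X+P)\theta$, and let $e$ be the vector of ones. The output level has three groups of $n$ neurons. Up to cubic terms, their inputs are
\begin{equation}
e+\tfrac12(\theta+v),\qquad e+\tfrac12(\theta-v),\qquad\theta .
\label{output}
\end{equation}
Because $\tanh''(1)\neq0$, there are constant targets $z_{\pm}$ for which $\frac12(\tanh(1+u)-z_{\pm})^{2}$ has second derivative $\pm1$ at $u=0$. Use $z_{+}$ in the first group, $z_{-}$ in the second, and the target vector $-p$ in the third. The quadratic part of the loss is $\frac12\theta^{T}v+\frac12\|\theta\|^{2}$. Therefore,
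\begin{equation}
H=X+I+\tfrac12(P+P^{T}),\qquad g=\gamma(X,y)+p,
\label{gadget}
\end{equation}
with a polynomial $\gamma$. All weights and targets are affine in $(X,y,p)$, so substituting them does not increase the nonscalar cost $s^{*}$.

By Theorem 1 with $d=3$, the cubic part of $P+P^{T}$ has $\Lb^{*}=O(s^{*})$. By Lemma 1, the trace of \eqref{block} has border rank $O(s^{*})$. The passage to $\bar A_{j},\bar C_{j}$ is an invertible linear change of variables, so this trace is the direct sum of $L$ tensors of $\rho\times\rho$ matrix multiplication. For $\rho\ge2$, Sch\"onhage's asymptotic sum inequality \cite{Schonhage1981,Burgisser1997} states that the border rank of this sum is at least $L\rho^{\omega}$.
\end{proof}

The last step, which combines the theorems of Baur-Strassen and Sch\"onhage, has also been used to bound the cost of evaluating transformers \cite{Transformers2026}.

\section{Recurrent Neural Network (RNN)}

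\subsection{Mini-Batch}

A path from an input to an output of an RNN passes through at most $l+\tau-1$ weights. On a fixed activation pattern of a ReLU network, $H_{r}$ thus has degree at most $2(l+\tau)-1$. If all parameters are trained, then $c_{\ell}=O(\tau n)$.

\begin{Corollary}
Let a ReLU RNN with $l$ levels, $\tau$ time steps and $n$ parameters have an algorithm of cost $s$ as in Theorem 2. Then on every activation pattern $\Lb(H_{r})=O((l+\tau)s+(l+\tau)^{4}n^{4})$.
\end{Corollary}

\subsection{Single Sequence and Sparse Feedback}

Let an architecture have \textit{size} $N$, counting neurons and connections, and let only $n$ of its input weights be trained. For fixed $\tau$, the gradient costs $O(N)$ and the Newton step costs $O(Nn+n^{3})$. We now ask whether the factor $n$ can be reduced.

Consider a directed graph with $N$ edges and vertex layers $V_{0},...,V_{k}$, where $V_{k}$ is a copy of $V_{0}$. Let $S_{j}$ be the matrix of variable edge weights from $V_{j-1}$ to $V_{j}$. We call $\tr(S_{k}\cdots S_{1})$ its \textit{$k$-cycle polynomial}. We may assume that each layer has at most $N$ vertices, so this polynomial costs $O(N^{2})$. The $k$-Cycle hypothesis \cite{Ancona2019} asserts that no exponent below $2$ suffices to detect such cycles for all $k$. Its algebraic form is the following statement.

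\begin{itemize}
\item[(C)] There is no $\delta>0$ such that, for every $k$, all $k$-cycle polynomials are limits of polynomials computed with $O_{k}(N^{2-\delta})$ operations $+,-,\times$.
\end{itemize}
This statement is unproved, and we do not know that it follows from the Boolean hypothesis. The related hyperclique hypothesis was recently refuted \cite{Alman2026,Fischer2026}. We therefore state our results as implications.

\begin{Theorem}
Suppose that there are $\delta>0$ and $C$ such that every two-level $\tanh$ RNN architecture of size $N$, with $\tau$ time steps and $n$ trained input weights, has an algorithm of cost $O_{\tau}(Nn^{1-\delta}+n^{C})$ that performs (S) or (I) on one sequence. Then (C) is false.
\end{Theorem}

\begin{proof}
We may assume that $\delta\le1$ and $C\ge4$. Given a layered graph, let $n=\lfloor N^{1/C}\rfloor$. Split $V_{0}$ into at most $\lceil N/n\rceil$ groups of $n$ vertices, adding isolated vertices if needed. Fix a group, and let $P$ be the corresponding diagonal block of $S_{k}\cdots S_{1}$.

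The first level has a neuron for each vertex, zero biases, and feedback weights $S_{1},...,S_{k}$. It also has a delay line of $kn$ neurons, which carries a copy of the group forward by one position per time step. The input sequence is $1,0,...,0$, and it enters the group through the trained weights $\theta$. At time $\tau=k+1$, the end of the delay line and the copy of the group in $V_{k}$ hold $(\theta,P\theta)+O(\|\theta\|^{3})$. The second level is the output level \eqref{output} without feedback, and the loss is taken at the last time step. The size is $O(kN+n^{2})=O_{k}(N)$, and at $\theta=0$ the Hessian and gradient are given by \eqref{gadget}.

The matrix $P$ is homogeneous of degree $k$ in the edge weights. Theorem 1 with $d=k$ gives $\Lb(\tr P)=O_{k}(Nn^{1-\delta}+n^{C})$. Summing over the groups, the cycle polynomial has $\Lb=O_{k}(N^{2-\delta/C})$. The exponent does not depend on $k$, so Lemma 1 contradicts (C).
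\end{proof}

The same argument applies to general sparse linear systems, for which conjugate gradients and Wiedemann's method \cite{Wiedemann1986} take $O(N^{2})$ operations.

\begin{Corollary}
Suppose that for some $\delta>0$ and every sparsity pattern with $N$ entries, an algorithm of cost $O(N^{1.48-\delta})$ solves all nonsingular linear systems with this pattern. Then (C) is false. A nonscalar cost of $O(N^{3/2-\delta})$ would contradict the nonscalar version of (C).
\end{Corollary}

\begin{proof}
Let $n\le\sqrt N$ and split $V_{0}$ into groups as before. Let $Z=[I,...,I]$ be the matrix that adds the groups, and let $\Gamma$ be a variable diagonal matrix. Put $P=Z\Gamma S_{k}\cdots S_{1}\Gamma Z^{T}$ and $H=X+P+P^{T}$. In the system $H\Delta=-p$, introduce the partial products in $P\Delta$ and $P^{T}\Delta$ as new unknowns. The resulting matrix has $O_{k}(N)$ entries. Its block on the new unknowns is unit triangular and has Schur complement $H$. Hence the solver performs (I), at some cost $s$.

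Theorem 1 with $d=k+2$ gives programs that approximate $\tr P$. Run such a program once for each group, with $\Gamma$ set to the indicator of that group, and add the results. This approximates the cycle polynomial at nonscalar cost $O_{k}(s^{*}N/n)$. Taking $n=\lfloor\sqrt N\rfloor$ proves the second claim.

For the first claim take $n=\lfloor N^{0.48}\rfloor$ and execute the $O(N^{0.52})$ runs together. Apart from the products with the constant matrix, they cost $O_{k}((s+n^{2})N/n)=O_{k}(N^{2-\delta}+N^{1.48})$. Those products combine into $k+2$ multiplications of a matrix of order at most $\nu=N^{0.96}$ by a matrix with $O(\nu^{0.55})$ columns. By Le Gall's bound \cite{LeGall2012}, each takes $O(\nu^{2.071})=O(N^{1.99})$ operations. Lemma 1 again contradicts (C).
\end{proof}

\section{Conclusion}

We have shown that an algorithm for the Newton step, or for the definiteness of the Hessian, already contains a method for approximating the whole Hessian. For ReLU networks on large batches, no structure of the architecture can make the step cheaper than the matrix by more than a factor proportional to the depth and the number of time steps. For a single sample, the layerwise recursion for FNNs is optimal up to a factor $w^{o(1)}$. Under (C), sparse RNNs need essentially one gradient pass per trained parameter.

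It remains open whether the approximation and the factor $d$ can be removed from Theorem 1. Also, our method spends $n(n+1)/2$ free inputs to recover a general symmetric matrix of order $n$, which is why it stops at the exponent $3/2$ for sparse linear systems. Reaching the exponent $2$ appears to need a different idea.

\end{document}
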